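# What the subgames determine in pursuit evasion games with many pursuers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods seek to recover the value of a game with many pursuers from the values of games played by smaller teams. We ask which relations hold among these values. We consider $m$ identical pursuers and one evader in $\mathbb R^n$, with speeds depending on position. The evader's speed is at most a fraction $v<1$ of that of any pursuer within capture range. We prove that the optimal capture times of the $2^m-1$ teams satisfy an explicit finite system of piecewise linear inequalities. For $n\ge3$, when the medium and the initial state are allowed to vary, the system is complete: every positive solution is a limit of capture times of games, and every interior point of the solution set is attained exactly. This gives the sharp interval to which the subgames with at most $k$ pursuers confine the value. In the plane, with point capture and at least six pursuers, the system is incomplete, and we prove a further inequality.

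## I. Introduction

Games in which several pursuers chase one evader go back to Isaacs [7] and Pshenichnyi [10]. Few have been solved explicitly, and every additional pursuer raises the dimension of the Hamilton-Jacobi-Isaacs equation. It is therefore attractive to solve the games played by small teams and to infer the value for the whole team from them.

Festa and Vinter [4] split the target into the capture sets of the individual pursuers, and gave a condition under which the value is the lower envelope of the one-pursuer values. They also state this formula for identical pursuers in an inhomogeneous medium [4, Section IV]. In that model it can fail, as their later example of two pursuers on a line shows [5, Section 3.3]. Casini and Garulli [1] give conditions under which a planar game reduces to two pursuers. For reach-avoid games with a convex goal and no obstacles, small teams of faster pursuers suffice [11], [12]. Zhao and Ji [12] explain this by Helly's theorem, and show that it fails with slow pursuers or with obstacles. All these results concern whether the game has the same value, or winner, as one of its subgames.

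We ask what the subgames tell us in general. Fix an initial state and list the optimal capture times of all teams. *Which lists can occur?* To our knowledge this question has not been considered. We answer it, up to closure, for the inhomogeneous model of [4] in every dimension $n\ge3$, for any number of pursuers, any speed ratio $v<1$ and any capture radius. The only constraint is one family of inequalities, modelled on two pursuers closing on the evader from opposite ends of a segment (Theorems 3.1 and 3.3). We deduce the best bounds on the value that follow from the subgames of a given size (Theorem 3.5). In the plane, with point capture, there is an additional constraint of topological origin (Theorem 4.1). We do not determine all the planar constraints.

Several of our devices have precedents. Playing against a fictitious evader is classical. Tracking an evader coordinate by coordinate is familiar from pursuit on products of graphs [9]. Georgakopoulos [6] builds graphs into a metric on the three-sphere in order to study cop numbers. The argument by crossing geodesics in Section IV is adapted from work on balls in planar graphs [2].

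## II. Pursuit-evasion games and their subgames

Fix $m\ge2$, a speed ratio $v\in(0,1)$ and a capture radius $r\ge0$. Put $I=\{1,\dots,m\}$. The pursuers and the evader move in $\mathbb R^n$ according to

$$p_i'(s)=g(p_i(s))\,a_i(s)\quad(i\in I),\qquad e'(s)=h(e(s))\,b(s),$$

with measurable controls $|a_i|\le1$, $|b|\le1$. We call $(g,h)$ a *medium* if it satisfies

**(H):** $g$ and $h$ are Lipschitz continuous, $0<\inf g\le\sup g<\infty$, and
$$0<h(x)\le v\,g(x')\quad\text{whenever }|x-x'|\le r.$$

The initial positions satisfy $|p_i^0-e^0|>r$. A *team* is a nonempty set $S\subset I$. Its value is

$$T_S=\inf_\alpha\,\sup_b\,\inf\{s\ge0:\ |p_i(s)-e(s)|\le r\text{ for some }i\in S\},$$

where $a=\alpha[b]$ and $\alpha$ ranges over the non-anticipative strategies [3]. These are the maps for which $\alpha[b]$ on $[0,s]$ depends only on $b$ on $[0,s]$. Since $g,h>0$, we may describe strategies in terms of paths. We write $T_i$ for $T_{\{i\}}$. The lower envelope formula of [4] reads $T_I=\min_iT_i$.

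The vector $(T_S)_S$ is the *profile* of the game. Let $\mathcal R_n\subset(0,\infty)^{2^m-1}$ be the set of profiles obtained from all media and initial states in $\mathbb R^n$. Dilating space and speeds by the same factor preserves all times, so $\mathcal R_n$ is the same for every $r>0$.

Let $D(x,x')$ be the least time in which a pursuer can travel from $x$ to $x'$. This is a geodesic metric, bi-Lipschitz equivalent to the Euclidean one. Every evader path is $v$-Lipschitz for $D$.

**Lemma 2.1.** *If at time $s$ a pursuer is within Euclidean distance $r$ of $e(s')$, where $s'\le s$, then it can capture by time $(s-vs')/(1-v)$. In particular, a pursuer with $D(p(s),e(s))\le\delta$ can capture by time $s+\delta/(1-v)$.*

*Proof.* Put $w=p(s)-e(s')$ and let the pursuer follow the evader's trail:
$$p(s+\sigma)=w+e(s'+\sigma/v),\qquad 0\le\sigma\le v(s-s')/(1-v).$$
This path is admissible by (H). It is non-anticipative because $s'+\sigma/v\le s+\sigma$. Equality holds at the final time, which gives capture. For the second statement, the pursuer first travels to $e(s)$, arriving by time $s+\delta$. $\square$

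**Example 1.** Take $n=1$, $m=2$, $g\equiv1$, $h\equiv v$ and $r=0$, with the pursuers at distances $d_1\le d_2$ from the evader. Then $T_i=d_i/(1-v)$. If the pursuers start on the same side, $T_I=T_1$. If they start on opposite sides and run inwards, they meet at time $(d_1+d_2)/2$. The evader does best to head for the meeting point, and

$$T_I=\min\Big\{T_1,\ \tfrac{1-v}{2}(T_1+T_2)\Big\}.\tag{1}$$

This is the example of [5, Section 3.3]. We shall see that it is extremal among all media and all numbers of pursuers.

## III. A complete system of inequalities for the $m$ pursuer problem

For $a,\ell\in(0,\infty]$ define

$$\Phi(a,\ell)=\min\Big\{a,\ \tfrac{1-v}{2}(a+\ell),\ (1-v)\ell\Big\}.$$

Let $\mathcal P$ be the set of vectors $t\in(0,\infty)^{2^m-1}$ such that

$$t_S\ \ge\ \Phi\Big(t_A,\ \min_{j\in S\setminus A}t_j\Big)\qquad\text{for every team }S\text{ and every }A\subset I.\tag{2}$$

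Here $t_\emptyset=\min\emptyset=+\infty$. The set $\mathcal P$ is closed in the positive orthant. For $S\subset A$, inequality (2) says that $t_S\ge t_A$. For $A=\emptyset$ it says that

$$t_S\ge(1-v)\min_{j\in S}t_j.\tag{3}$$

**Theorem 3.1.** *Assume (H). In every dimension, the profile of the game satisfies (2). That is, $\mathcal R_n\subset\mathcal P$.*

*Proof.* Put $\ell=\min_{j\in S\setminus A}T_j$ and suppose that $T_S<\tau<\Phi(T_A,\ell)$. Define $\theta_0,\theta_1$, possibly infinite, by
$$v\theta_0=1-(1-v)T_A/\tau,\qquad v\theta_1=(1-v)\ell/\tau-1.$$
The three inequalities contained in $\tau<\Phi(T_A,\ell)$ say that $\theta_0<1$, $\theta_0<\theta_1$ and $\theta_1>0$. So there is $\theta\in(0,1)\cap(\theta_0,\theta_1)$, and it satisfies

$$\frac{1-v\theta}{1-v}\,\tau<T_A,\qquad\frac{1+v\theta}{1-v}\,\tau<\ell.\tag{4}$$

Let $\alpha$ be a strategy with which $S$ captures by time $\tau$. Given an evader path $e(\cdot)$, play $\alpha$ against the slowed path $s\mapsto e(\theta s)$. This is non-anticipative. At some first time $s\le\tau$, a pursuer $i\in S$ has $p_i(s)=w+e(\theta s)$ with $|w|\le r$.

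We claim that $i\in A$. Extend the path of this pursuer by $p_i(s+\sigma)=w+e(\theta s-\sigma/v)$ for $0\le\sigma\le v\theta s$. By (H), this gives an admissible path from $p_i^0$ to $w+e^0$ of duration $(1+v\theta)s$. Pursuer $i$ can use this fixed path whatever the evader does. Lemma 2.1 with $s'=0$ gives
$$T_i\le\frac{1+v\theta}{1-v}\,\tau<\ell,$$
so $i\notin S\setminus A$.

Thus in every play a member of $A$ comes within distance $r$ of $e(\theta s)$ at a time $s\le\tau$. By Lemma 2.1 with $s'=\theta s$, it then captures the true evader by time $(1-v\theta)\tau/(1-v)$. This contradicts the first inequality in (4). $\square$

**Remark 3.2.** The proof does not use that the pursuers are identical. It applies if each has its own speed function $g_i$ satisfying (H). By the next theorem, for $n\ge3$ this extra freedom does not enlarge the closure of the set of profiles.

**Theorem 3.3.** *Let $n\ge3$. Then $\mathcal R_n$ is dense in $\mathcal P$ and contains the interior of $\mathcal P$.*

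The construction imitates a game in $\mathbb R^m$ with the maximum norm $\|\cdot\|$. Let $\xi_1,\dots,\xi_m$ be the coordinate vectors. For $t\in\mathcal P$ put

$$d_i=(1-v)t_i,\qquad\varphi_t(z)=\max_{S}\Big\{\min_{i\in S}(d_i+z_i)-t_S\Big\}.$$

The function $\varphi_t$ is $1$-Lipschitz. It depends continuously on $t$, uniformly in $z$.

Imagine that the evader starts at $0$ and pursuer $i$ at $-d_i\xi_i$. The pursuer can advance at unit speed in coordinate $i$ while copying the evader in all the others. If the evader is confined to $\{\varphi_t\le0\}$, every team $S$ therefore captures by time $t_S$. The next lemma shows that (2) leaves the evader enough room in this region to survive until $t_S$.

**Lemma 3.4.** *Let $t\in\mathcal P$ and let $S$ be a team. There is a $v$-Lipschitz path $\zeta:[0,t_S]\to(\mathbb R^m,\|\cdot\|)$ with $\zeta(0)=0$ such that, for all $s$,*

$$\varphi_t(\zeta(s))\le0,\qquad d_i+\zeta_i(s)\ge(1-v)t_S+vs\quad(i\in S).\tag{5}$$

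*Proof.* Define $\zeta$ by
$$d_i+\zeta_i(s)=\begin{cases}\max\{d_i-vs,\ (1-v)t_S+vs\},&i\in S,\\ d_i-vs,&i\notin S.\end{cases}$$
Since $t_S\le t_i$ for $i\in S$, we have $\zeta(0)=0$. Only the first inequality in (5) needs proof. If it fails, there are a team $B$ and a time $s\le t_S$ such that $d_i+\zeta_i(s)>t_B$ for every $i\in B$.

By (3), some $i\in B$ has $d_i\le t_B$. For this index the inequality forces
$$(1-v)t_S+vs>t_B.$$
In particular $t_S>t_B$. With $\ell=\min_{j\in B\setminus S}t_j$, the indices in $B\setminus S$ give
$$(1-v)\ell-vs>t_B.$$
In particular $(1-v)\ell>t_B$. Adding the two displayed inequalities gives $(1-v)(t_S+\ell)>2t_B$. Hence $\Phi(t_S,\ell)>t_B$, contrary to (2). $\square$

*Proof of Theorem 3.3.* Fix a compact set $K\subset\mathcal P$ and an integer $R$ such that $t_S\le R$ for all $t\in K$ and all $S$. Let $\eta$ be the reciprocal of a large integer, and put $\kappa=\eta(1+\eta)$. We assume that $v\kappa\le\eta$. The constants in $O(\eta)$ depend only on $R$ and $v$. For each $t\in K$ we construct a game with $T_S=t_S+O(\eta)$ for every $S$.

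*Step 1: the speed of the pursuers.* Let $Q=[-R,R]^m$ and $V=Q\cap\eta\mathbb Z^m$. Join $z,z'\in V$ by an edge when $\|z-z'\|=\eta$. The graph distance between any two vertices $z,z'$ is then $\|z-z'\|/\eta$. Write $\langle z\rangle\in V$ for the point obtained from $z\in Q$ by rounding each coordinate down to a multiple of $\eta$. If $\|z-z'\|\le\eta$, then $\langle z\rangle$ and $\langle z'\rangle$ are equal or adjacent.

Since $n\ge3$, we can place the vertices in $\mathbb R^n$ with no four coplanar and draw the edges as segments. Edges then meet only at common ends. Let $[z]\in\mathbb R^n$ be the position of the vertex $z$, and let $\Gamma$ be the union of the edges.

We define a smooth, compactly supported map $\pi:\mathbb R^n\to Q$. On a small ball about $[z]$, put $\pi=z$. On a thin tube about the edge from $[z]$ to $[z']$, put $\pi=z+\lambda(z'-z)$. Here $\lambda$ is a smooth nondecreasing function of the coordinate along the edge, equal to $0$ on the first third and to $1$ on the last third. If the balls are small and the tubes are then taken thin enough, the definitions agree on overlaps. Finally, multiply by a cutoff function that has values in $[0,1]$, equals $1$ near $\Gamma$, and is supported in the union of the balls and tubes. The integral of $\max_i|\nabla\pi_i|$ along each edge equals $\eta$.

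Define
$$\frac1{g(x)}=\delta+\max_i|\nabla\pi_i(x)|,\qquad g_r(x)=\min_{|x'-x|\le r}g(x').$$
Choose $\delta>0$ so small that the integral of $1/g$ along each edge is less than $\kappa$. By the dilation invariance noted in Section II, a positive $r$ may be taken as small as we please. We may thus assume that the integral of $1/g_r$ along each edge is at most $\kappa$, and that $|x-x'|\le r$ implies $D(x,x')\le\eta$. Since $g|\nabla\pi_i|\le1$, and a pursuer crosses each edge in time at most $\kappa$,

$$\|\pi(x)-\pi(x')\|\le D(x,x'),\qquad D([z],[z'])\le(1+\eta)\|z-z'\|.\tag{6}$$

*Step 2: the speed of the evader and the initial state.* Let $\chi$ equal $1$ on $(-\infty,2\eta]$, equal $\eta$ on $[3\eta,\infty)$, and be affine in between. Put
$$\rho_t(x)=\max\{D(x,\Gamma),\ \varphi_t(\pi(x))\},\qquad h_t(x)=v\,g_r(x)\,\chi(\rho_t(x)).$$
By (6), $\rho_t$ is $1$-Lipschitz for $D$. The pair $(g,h_t)$ satisfies (H).

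The evader starts at $[0]$, where $\rho_t=0$ by Lemma 3.4. Where $\rho_t\ge3\eta$, its speed measured in $D$ is at most $\eta$. So every evader path satisfies

$$\rho_t(e(s))\le(3+s)\eta.\tag{7}$$

Parametrize the polygonal line through $[0],[-\eta\xi_i],[-2\eta\xi_i],\dots$ affinely on each edge, giving $[-k\eta\xi_i]$ the parameter $k\eta$. Pursuer $i$ starts at the point with parameter $d_i$. This point depends continuously on $t$, and $\pi_i(p_i^0)\le-d_i+\eta$.

*Step 3: the lower bound.* Fix $S$ and take $\zeta$ from Lemma 3.4. Its values lie in $Q$. Put
$$z^k=\langle\zeta(k\eta/v)\rangle,\qquad0\le k\le J:=\lfloor vt_S/\eta\rfloor.$$
Consecutive points $z^k$ are equal or adjacent. Along the edge from $[z^k]$ to $[z^{k+1}]$, the map $\pi$ stays within $2\eta$ of $\zeta(k\eta/v)$. Hence $\rho_t\le2\eta$ and $h_t=vg_r$ there. The evader can therefore travel along these edges so as to be at $[z^k]$ at time $k\kappa/v$.

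By (5) and (6), for $i\in S$, $s\le J\kappa/v$ and any motion of the pursuers,
$$d_i+\pi_i(e(s))\ge(1-v)t_S+vs-O(\eta),\qquad d_i+\pi_i(p_i(s))\le s+\eta.$$
Capture by pursuer $i$ requires $\pi_i(e(s))-\pi_i(p_i(s))\le\eta$, and hence $s\ge t_S-O(\eta)$. Since also $J\kappa/v\ge t_S-\eta/v$, we obtain $T_S\ge t_S-O(\eta)$. In particular, for small $\eta$ no pursuer starts within capture range.

*Step 4: the upper bound.* Given an evader path, put $c^k=\langle\pi(e(k\kappa))\rangle$. Then $c^0=0$, and consecutive points $c^k$ are equal or adjacent because $v\kappa\le\eta$. For pursuer $i$, let $k_i=\lfloor d_i/\eta\rfloor$ and define $w^k\in V$ by
$$w^k_j=c^k_j\quad(j\ne i),\qquad w^k_i=\min\{c^k_i,\ (k-k_i)\eta\}.$$
The vertex $[w^0]$ is an end of the edge on which the pursuer starts. Consecutive points $w^k$ are equal or adjacent, and $w^k$ is known at time $k\kappa$. So the pursuer has a non-anticipative strategy that places it at $[w^k]$ at time $(k+1)\kappa$ for every $k$.

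Let each member of $S$ use this strategy. Take the least $k$ with $k\eta\ge t_S+(R+4)\eta$. For small $\eta$ we have $k\kappa\le R+1$, so the point $x=e(k\kappa)$ satisfies $\rho_t(x)\le(R+4)\eta$ by (7). By the definition of $\varphi_t$, some $i\in S$ has
$$d_i+\pi_i(x)\le t_S+(R+4)\eta\le k\eta.$$
For this pursuer $c_i^k\le(k-k_i)\eta$, and so $w^k=c^k$.

The bound on $\rho_t(x)$ also gives a vertex $z$ with $D(x,[z])=O(\eta)$. The first inequality in (6) gives $\|z-c^k\|=O(\eta)$, and the second then gives $D(x,[c^k])=O(\eta)$. Thus at time $(k+1)\kappa=t_S+O(\eta)$, pursuer $i$ is at $D$-distance $O(\eta)$ from the evader. Lemma 2.1 yields $T_S\le t_S+O(\eta)$.

Taking $K=\{t\}$ and letting $\eta\to0$ proves density.

*Step 5: exact realization.* For fixed $\eta$, let $F(t)$ be the profile of the game constructed from $t\in K$. We show that $F$ is continuous. The function $g$ and the point $e^0$ do not depend on $t$. Given $\theta\in(0,1)$ and $\sigma>0$, take $t,t'$ so close that $\theta\le h_t/h_{t'}\le1/\theta$ everywhere, and that corresponding pursuers start within $D$-distance $\sigma$ of each other.

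If $e(\cdot)$ is admissible in the game for $t'$, then $e(\theta\,\cdot)$ is admissible in the game for $t$. The pursuers can spend time $\sigma$ moving to the initial positions for $t$, and then play a strategy of that game against $e(\theta\,\cdot)$. When this strategy captures after a further time $s$, a pursuer is within distance $r$ of $e(\theta s)$ at time $\sigma+s$. Lemma 2.1 gives
$$F_S(t')\le\frac{\sigma+(1-v\theta)F_S(t)}{1-v}.$$
The same holds with $t$ and $t'$ exchanged. Letting $\theta\to1$ and $\sigma\to0$ proves continuity.

Now let $t^*$ be an interior point of $\mathcal P$, and let $K\subset\mathcal P$ be a closed cube with centre $t^*$ and half-side $\varepsilon>0$. For small $\eta$, every coordinate of $F(t)-t$ is at most $\varepsilon$ in absolute value on $K$. The continuous map $t\mapsto t^*+t-F(t)$ then sends $K$ into itself. By Brouwer's theorem it has a fixed point $t$, and $F(t)=t^*$. $\square$

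The bounds and Lipschitz constants of these media are not uniform in $\eta$. The theorem concerns the whole class defined by (H), and a narrower class of media may satisfy further relations.

We now return to decomposition. Suppose that the subgames with at most $k$ pursuers have been solved, where $1\le k<m$. Number the pursuers so that $T_1\le\dots\le T_m$, write $I_j=\{1,\dots,j\}$, and put

$$L_k=\max_{1\le j\le k}\min\Big\{T_{I_j},\ \tfrac{1-v}2\big(T_{I_j}+T_{j+1}\big)\Big\},\qquad U_k=\min_{1\le|S|\le k}T_S.$$

**Theorem 3.5.** *Assume (H). Then $L_k\le T_I\le U_k$. Conversely, for every $\tau\in[L_k,U_k]$ and every $n\ge3$, there is a sequence of games in $\mathbb R^n$ satisfying (H) in which the value of each team $S$ with $|S|\le k$ tends to $T_S$, while the value of $I$ tends to $\tau$.*

*Proof.* Since $T_{I_j}\le T_{j+1}$, the $j$th term in $L_k$ equals $\Phi(T_{I_j},T_{j+1})$. Both bounds therefore follow from Theorem 3.1. For the converse it suffices, by Theorem 3.3, to find $t\in\mathcal P$ with $t_I=\tau$ and $t_S=T_S$ for $|S|\le k$.

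Put $\ell(B)=\min_{j\in B}T_j$. Call a vector $t$ *admissible* if $t_S\ge\Phi(t_A,\ell(S\setminus A))$ for all nonempty $A$ and $S$. The function $\Phi$ is nondecreasing in each argument, and $\Phi(a,\ell)\le a$. Hence constant vectors are admissible, and so are coordinatewise maxima and minima of admissible vectors. Define
$$t_S^+=\min_{B\subset S,\ 1\le|B|\le k}T_B,\qquad t_S^-=\max_{B\subset I,\ 0\le|B|\le k}\Phi(T_B,\ell(S\setminus B)).$$
By Theorem 3.1, both equal $T_S$ when $|S|\le k$.

Both vectors are admissible. If $B$ attains the minimum defining $t_S^+$, then
$$t_S^+=T_B\ge\Phi(T_{A\cap B},\ell(B\setminus A))\ge\Phi(t_A^+,\ell(S\setminus A)).$$
If $B$ attains the maximum defining $t_A^-$, then the inclusion $S\setminus B\subset(A\setminus B)\cup(S\setminus A)$ gives
$$\Phi(t_A^-,\ell(S\setminus A))\le\Phi\big(T_B,\min\{\ell(A\setminus B),\ell(S\setminus A)\}\big)\le\Phi(T_B,\ell(S\setminus B))\le t_S^-.$$

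Put $t=\max\{t^-,\min\{t^+,\tau\}\}$. This vector is admissible and agrees with $T$ on teams of size at most $k$, including single pursuers. It satisfies (3) because $B=\emptyset$ is allowed in the definition of $t^-$. Hence $t\in\mathcal P$.

Since $t_I^+=U_k$, it remains to show that $t_I^-\le L_k$. Given $B$ with $|B|\le k$, let $j+1$ be the least index outside $B$. If $j\ge1$, then $I_j\subset B$, so $\Phi(T_B,T_{j+1})\le\Phi(T_{I_j},T_{j+1})\le L_k$. If $j=0$, then $\Phi(T_B,T_1)\le(1-v)T_1\le L_k$. Thus $t_I=\tau$. $\square$

**Remark 3.6.** The bound $L_1$ is the right side of (1). So no number of pursuers, in any medium, can do better than the best two would do from opposite sides in Example 1. Moreover, $L_1=U_1$ exactly when $T_2\ge\frac{1+v}{1-v}T_1$. For $n\ge3$ this is the sharp ratio of $T_2$ to $T_1$ that guarantees the lower envelope formula in every medium.

## IV. Examples and the planar case

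**Example 2.** Let $t$ be nonincreasing under inclusion, with values in $[1-v,1]$. Then $t\in\mathcal P$, because the right side of (2) is at most $1-v$ whenever $S\not\subset A$. The strictly decreasing vectors with values in $(1-v,1)$ form an open subset of $\mathcal P$. By Theorem 3.3, each of them is exactly the profile of a game in $\mathbb R^3$.

In particular, two games can have the same value for every proper subteam while their full values differ by a factor arbitrarily close to $1/(1-v)$. Also, given any family $\mathcal W$ of teams closed under taking supersets, there are games in $\mathbb R^3$ in which the teams in $\mathcal W$ have values arbitrarily close to $1-v$, and all other teams have values arbitrarily close to $1$.

**Example 3.** Label six pursuers by the edges $ab$ of the complete graph on $\{1,2,3,4\}$. Below, $a,b,c,d$ denote the four vertices in some order. There are three *opposite pairs* $\{ab,cd\}$ and four *triangles* $\Delta_a=\{bc,bd,cd\}$. No triangle contains an opposite pair. By Example 2, in $\mathbb R^3$ every opposite pair can have value close to $1-v$ while every triangle has value close to $1$. With point capture, this is impossible in the plane.

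**Theorem 4.1.** *Assume (H), with $n=2$ and $r=0$. For any six of the identical pursuers, labelled as above,*
$$\min_aT_{\Delta_a}\ \le\ \frac{1-v/6}{1-v}\,\max\big\{T_{\{12,34\}},\,T_{\{13,24\}},\,T_{\{14,23\}}\big\}.$$
*Consequently, for $r=0$ and $m\ge6$, the set $\mathcal R_2$ is not dense in $\mathcal P$.*

We use the planar case of the van Kampen-Flores theorem [8, Section 5.1]: under any continuous map of the complete graph $K_5$ into $\mathbb R^2$, the images of some two edges with no common vertex intersect.

*Proof.* Let $2s$ exceed the values of the three opposite pairs. For each pair fix a strategy that captures by time $2s$. Let the capturing pursuer stay with the evader afterwards, so that one member of the pair is at $e(2s)$ at time $2s$. Let $x_{ab}$ be the position of pursuer $ab$ at time $s$ when the evader rests at $e^0$ during $[0,s]$.

Let $E$ be the set of points that the evader can reach from $e^0$ within time $s$. After resting, it can move to any point of $E$ during $[s,2s]$. Hence

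$$\min\{D(x_{ab},z),\,D(x_{cd},z)\}\le s\qquad(z\in E).\tag{8}$$

Put $\varepsilon=vs/3$ and suppose, for a contradiction, that for every $a$
$$T_{\Delta_a}>s+\frac{s+2\varepsilon}{1-v}=\frac{1-v/6}{1-v}\,2s.$$
The members of $\Delta_a$ can move to their points $x_f$ by time $s$ and then apply Lemma 2.1. There must therefore be a point $z_a\in E$ with

$$D(x_f,z_a)>s+2\varepsilon\qquad(f\in\Delta_a).\tag{9}$$

By (8), it follows that $D(x_{ab},z_a)\le s$ for every $b\ne a$.

Let $\beta_a:[0,s]\to E$ be an evader path from $e^0$ to $z_a$. Let $\gamma_{ab}$ join $z_a$ to $z_b$ by two shortest paths for $D$ that meet at $x_{ab}$. These ten curves define a continuous map of $K_5$ into the plane, with vertices sent to $e^0,z_1,\dots,z_4$. Two edges with no common vertex have intersecting images, and there are two cases.

*Case 1: $\gamma_{ab}$ meets $\gamma_{cd}$.* After relabelling, the shortest path from $x_{ab}$ to $z_a$ meets the one from $x_{cd}$ to $z_c$. Exchanging their final portions gives
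$$D(x_{ab},z_c)+D(x_{cd},z_a)\le D(x_{ab},z_a)+D(x_{cd},z_c)\le2s.$$
This contradicts (9).

*Case 2: $\beta_a$ meets $\gamma_{bc}$.* After relabelling, a point $y=\beta_a(\sigma)$ lies on the shortest path from $x_{bc}$ to $z_b$. Since $\beta_a$ is $v$-Lipschitz for $D$ and $vs=3\varepsilon$, inequality (9) gives

$$D(x_f,\beta_a(\sigma'))>s-\varepsilon+v\sigma'\qquad(f\in\Delta_a,\ 0\le\sigma'\le s).\tag{10}$$

Taking $f=bc$ and $\sigma'=\sigma$, we obtain
$$D(y,z_b)\le s-D(x_{bc},y)<\varepsilon-v\sigma.$$
In particular $\sigma<s/3$. So the point $y'=\beta_a(s/3)$ satisfies $D(y',y)\le\varepsilon$. Taking $f=bd$ and $\sigma'=s/3$ in (10) gives $D(x_{bd},y')>s$. Hence $D(x_{ac},y')\le s$ by (8), and
$$D(x_{ac},z_b)\le D(x_{ac},y')+D(y',y)+D(y,z_b)<s+2\varepsilon.$$
Since $ac\in\Delta_b$, this contradicts (9).

Letting $2s$ decrease to the largest of the three pair values proves the inequality. For the last assertion, put $t_S=1-v$ if $S$ contains an opposite pair, and $t_S=1$ otherwise. This vector lies in $\mathcal P$ by Example 2 and violates the inequality strictly. $\square$
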